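# CHOOSING THE TEMPERATURE AFTER A MAXIMUM ENTROPY TREE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search that knows the temperature can estimate the softmax value of a tree with asymptotic mean squared error $\sigma^2/t$ from $t$ noisy leaf evaluations, whatever the size of the tree. We determine the worst-case factor lost when the temperature is chosen after the search. For a bandit or a deterministic single-agent tree with $N$ leaves, it is exactly $1+\frac13+\dots+\frac1{2N-1}$. With stochastic transitions, depth $D$ and $k$ actions, it is $\Theta(D\ln k)$ if the planner can reset to any leaf, and $\Theta(D^{3/2}\ln k)$ if every simulation starts at the root. Neither bound depends on the number of states. In two-player games the factor is $k^{D-O(1)}$.

## FIELD

This paper concerns Monte Carlo planning, and specifically the allocation of simulations when softmax values are to be estimated.

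## BACKGROUND

Xiao and Huang [13] and Xiao et al. [14] introduced the stochastic softmax bandit and the search algorithm MENTS. They found the optimal error for the exponentiated softmax value, which corresponds to $\sigma^2/t$ for the value itself. They also showed that an optimal method must sample the arms in the Boltzmann proportions.

Those proportions depend on the temperature, and the right temperature is seldom known in advance. Too high a value makes MENTS recommend the wrong action [9], and some planners retune it and recompute their values from data already collected [5]. This raises a question: **how many more simulations does one search need in order to serve every temperature?**

## SUMMARY

We call the required factor the *price*. Theorems 1 and 2 identify it with the value of a design problem. Theorems 3 to 6 determine its worst case.

**TABLE 1.** Worst-case price for depth $D$ and at most $k$ actions.

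| Setting | Price |
|---|---|
| One agent, deterministic transitions | exactly $\sum_{i=1}^{k^D}\frac1{2i-1}$ |
| One agent, stochastic transitions, resets | $\Theta(D\ln k)$ |
| One agent, stochastic transitions, simulations from the root | $\Theta(D^{3/2}\ln k)$ |
| Two players, even with deterministic transitions | $k^{D-O(1)}$ |

The third row is the main result. At a known temperature, resets give no asymptotic advantage. When the temperature is left open, they save a factor of order $\sqrt D$. Theorem 7 treats bounded temperature ranges.

## DETAILED DESCRIPTION

Consider a finite rooted tree with max nodes, min nodes and chance nodes. Max and min nodes are *decision nodes*, and each has at most $k\ge2$ children. The *depth* is the largest number of decision nodes on a path and is at most $D\ge1$. A chance node has any number of children $c$, with known probabilities $p_c>0$. A *single-agent* tree has no min nodes; an unrolled finite-horizon Markov decision process is an example. Put $B=D\ln k$. Constants in bounds on the price are absolute.

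Evaluating a leaf $\ell$ returns an independent $\mathcal N(r_\ell,\sigma^2)$ sample, where $r$ is unknown. At temperature $\tau>0$, set $V_\tau(\ell)=r_\ell$. At max, min and chance nodes respectively, let $V_\tau(v)$ be

$$\tau\ln\sum_c e^{V_\tau(c)/\tau},\qquad -\tau\ln\sum_c e^{-V_\tau(c)/\tau},\qquad \sum_c p_cV_\tau(c).$$

The Boltzmann policy picks a child with probability proportional to $e^{V_\tau(c)/\tau}$ at max nodes and to $e^{-V_\tau(c)/\tau}$ at min nodes. Let $\mu_\tau$ be the law of the leaf it reaches, and write $V_\tau(r)$ for the root value. The chain rule gives $\nabla V_\tau(r)=\mu_\tau$. Every node value is 1-Lipschitz in $\|r\|_\infty$, so

$$|\ln\mu_\tau(\ell;r)-\ln\mu_\tau(\ell;r')|\le 2D\|r-r'\|_\infty/\tau. \tag{1}$$

In each of $t$ rounds, the planner adaptively chooses an *allocation* $w\in\mathcal W$ and evaluates a leaf drawn from $w$. There are two protocols.

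- With **resets**, $\mathcal W$ consists of all distributions on the leaves.
- With **rollouts**, as in MENTS, the planner chooses actions but not chance outcomes. Then $\mathcal W$ consists of the leaf laws of policies. Equivalently, subtree masses satisfy $w(c)=p_cw(v)$ at every chance node $v$.

Both sets are convex and compact. After sampling, the planner reports $\hat V_{t,\tau}$ for every $\tau$ in a set $I\subseteq(0,\infty)$. Its normalized local risk is

$$R_\tau(r)=\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ \sup_{\|r'-r\|_\infty\le\delta}\frac t{\sigma^2}\,\mathbb E_{r'}\big(\hat V_{t,\tau}-V_\tau(r')\big)^2 .$$

With the convention $0/0=0$, define the price by

$$P_I(r)=\min_{w\in\mathcal W}\ \sup_{\tau\in I}\chi(\mu_\tau,w),\qquad \chi(\mu,w)=\sum_\ell\frac{\mu(\ell)^2}{w(\ell)} .$$

We write $P$ when $I=(0,\infty)$. This quantity is invariant under increasing affine maps of $r$, so requiring means in $[0,1]$ would not change Table 1.

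**Theorem 1:** *Every planner satisfies $\sup_{\tau\in I}R_\tau(r)\ge P_I(r)$ at every $r$.*

For the matching method, let $u$ be the leaf law of the uniformly random policy, and let $\lambda=1/\ln t$. An unvisited leaf has empirical mean zero.

1. Draw $\lceil\sqrt t\,\rceil$ leaves from $u$ and compute the empirical means $\tilde r$.
2. Find an allocation $\tilde w$ attaining $P_I(\tilde r)$.
3. Draw the remaining leaves from $(1-\lambda)\tilde w+\lambda u$ and compute fresh empirical means $\hat r$.
4. For any requested $\tau$, report $V_\tau(\hat r)$.

**Theorem 2:** *This method satisfies $R_\tau(r)\le\limsup_{r'\to r}P_I(r')$ for all $r$ and all $\tau\in I$. If $\inf I>0$, the right side equals $P_I(r)$.*

Thus $\sup_rP_I(r)$ is exactly the best worst-case value of the normalized local risk. For a single temperature the price is 1, attained only by $w=\mu_\tau$, in agreement with [13, 14].

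**Theorem 3:** *For a bandit with $N$ arms, or any tree of max nodes with $N$ leaves,*

$$\sup_rP(r)=\sum_{i=1}^N\frac1{2i-1}.$$

*The upper bound is achieved by sampling the $i$-th best leaf in proportion to $1/(2i-1)$.*

For the largest synthetic tree in [13], with $k=8$ and $D=5$, this is less than $6.2$.

Theorem 3 uses the fact that the leaves have the same order of probability at every temperature. Chance nodes destroy that order, and they allow arbitrarily many leaves. The price nevertheless stays polynomial in the depth.

**Theorem 4:** *With resets, every single-agent tree has $P\le500\,D\ln k$. The supremum over these trees and their means is at least $\frac12D\ln k$.*

**Theorem 5:** *With rollouts, every single-agent tree has*

$$P\le\sqrt e\,\Big(1+\frac{D^{3/2}\ln k}{\sqrt2}\Big).$$

*For all $D\ge 1$ and $k\ge 2$, some single-agent tree and means have $P\ge cD^{3/2}\ln k$, where $c>0$ is absolute.*

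The exponent $3/2$ comes from a trade-off. Following the Boltzmann policy only up to a relative error $\eta$ multiplies the variance by about $1+\eta^2/4$ at each level. In exchange, all movement of the policy across temperatures can be charged to its total entropy, at a cost of $B/\eta$. The best choice has $\eta\asymp D^{-1/2}$.

An opponent changes the answer from polynomial to exponential.

**Theorem 6:** *Under either protocol, every tree has $P\le k^D$. There is an absolute $C$ such that, for all $D$ and $k$, some deterministic game with alternating moves has $P\ge k^{D-C}$.*

For fixed $k$, uniform exploration is therefore worst-case optimal in games up to a constant factor, although each single temperature still has price 1.

**Theorem 7:** *Let $I=[\tau_0,e^\Lambda\tau_0]$. Under either protocol, every single-agent tree has $P_I\le1+\frac12\sqrt{B\Lambda}$. For $\Lambda\ge1$, the worst-case price is $\Theta(\min\{B,\sqrt{B\Lambda}\})$ for deterministic single-agent trees, and also for stochastic ones with resets.*

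**Earlier work.** The closest precedent is the inverse-rank ensemble of Hesselbo and Stinchcombe [4], designed to obtain free energies at all temperatures. Their weights give the bound $\sum_{i\le N}1/i$ in the setting of Theorem 3, so the logarithmic order there is due to them. Theorem 3 asymptotically halves that bound and is exact for every $N$. The square root in Theorem 7 is analogous to the length of the cooling schedules in [11]. Both works concern a single Gibbs family, without chance nodes or an opponent.

Baharav et al. [1] estimate one smooth function of bandit means. Work on evaluating several policies [2, 10, 12] formulates min–max designs similar to $P_I$ for a given collection of targets. Theorems 4 to 6 determine how large this design value can be for the Boltzmann policies of one tree. To our knowledge, these bounds are new.

Several proof tools are borrowed. Theorem 1 uses the van Trees method [3], and Lemma 2 is a standard identity of entropy-regularized control (see [8]). Theorem 4 uses a dyadic decomposition of Rademacher–Menshov type. The backward clipping in Theorem 5 resembles the lazy projections used for switching costs in [6]. The series–parallel rules used for Theorem 6 are those of electrical networks [7].

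**Scope.** As in the mean squared error theorems of [13, 14], the budget tends to infinity with the tree and temperature fixed. We give no finite-budget guarantee. The lower bounds in Theorems 5 and 6 use very widely separated temperatures. We do not determine the full dependence on $\Lambda$ for rollouts or games.

## A. Proofs for Estimation and Bandits

For any family of leaf laws, call $\min_w\sup_\mu\chi(\mu,w)$ its price.

**Lemma 1.** *The price of a family is the supremum of the prices of its finite subfamilies. The price of a finite family is lower semicontinuous in its members. Merging leaves does not increase $\chi$.*

*Proof:* The first two statements follow from compactness of $\mathcal W$ and joint lower semicontinuity of $\chi$. The third is Cauchy–Schwarz. ∎

Several lower bounds use *switching leaves*. Take inverse temperatures $\beta_j=M^{j-1/2}$, indexed by "times" $j=1,\dots,n$, and let $M\to\infty$. A leaf of mean $-M^{-i}$ has limiting weight $e^{\beta_jr_\ell}$ equal to 1 for $j\le i$ and 0 for $j>i$. We say that it switches to 0 after time $i$. A leaf of mean $+M^{-i}$ switches to $\infty$ instead. By Lemma 1, a lower bound for the limiting laws holds, up to an arbitrarily small loss, for some finite $M$.

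### A.1 Proof of Theorem 1

Fix $\delta$. Draw $r'$ from the product density proportional to $\prod_\ell\cos^2(\pi(r'_\ell-r_\ell)/2\delta)$ on $\|r'-r\|_\infty\le\delta$. Its Fisher information $J$ per coordinate is finite. Let $w^t$ be the expected vector of visit frequencies under this prior. Convexity gives $w^t\in\mathcal W$.

Let $S_\ell$ be the derivative in $r'_\ell$ of the log joint density of $r'$ and the data. It is the prior score plus $\sigma^{-2}$ times the sum of the noises observed at $\ell$. These noise sums are martingales, and only one of them moves in each round. Hence the $S_\ell$ are orthogonal, and $\mathbb ES_\ell^2=tw^t(\ell)/\sigma^2+J$.

For an estimator of finite risk, integration by parts gives

$$\mathbb E\big[(\hat V_{t,\tau}-V_\tau(r'))S_\ell\big]=\mathbb E\,\mu_\tau(\ell;r').$$

Bessel's inequality then yields

$$\frac t{\sigma^2}\,\mathbb E\big(\hat V_{t,\tau}-V_\tau(r')\big)^2\ge\sum_\ell\frac{(\mathbb E\,\mu_\tau(\ell;r'))^2}{w^t(\ell)+\sigma^2J/t}.$$

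The allocation $w^t$ does not depend on $\tau$. Take a limit point as $t\to\infty$, and then a limit point $w$ of these as $\delta\to0$. Lower semicontinuity gives $R_\tau(r)\ge\chi(\mu_\tau,w)$ for all $\tau\in I$ simultaneously. ∎

### A.2 Proof of Theorem 2

Let the true mean $r'$ be within $\delta$ of $r$. Write $w=(1-\lambda)\tilde w+\lambda u$. Let $t'$ be the length of the second sampling phase and $N_\ell$ its visit counts. Consider the event

$$\|\tilde r-r'\|_\infty\le\delta,\qquad N_\ell\ge(1-\lambda)t'w(\ell)\ \text{ for all }\ell.$$

Since $w\ge\lambda u$, Chernoff bounds show that it fails with probability $o(t^{-2})$, uniformly in $r'$. The estimation error is at most $\|\hat r-r'\|_\infty$, which has bounded fourth moment. So failure contributes $o(1/t)$ to the mean squared error.

On the event, condition on the first phase and the counts. The errors $\hat r_\ell-r'_\ell$ are then independent $\mathcal N(0,\sigma^2/N_\ell)$ variables. By (1),

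$$\big|V_\tau(\hat r)-V_\tau(r')-\mu_\tau(r')\cdot(\hat r-r')\big|\le(D/\tau)\|\hat r-r'\|_\infty^2 .$$

This remainder has second moment $O(t^{-2}\ln^2t)$. Again by (1), the linear term has variance at most

$$(1+o(1))\frac{\sigma^2}t\,\chi(\mu_\tau(r'),\tilde w)\le(1+o(1))\frac{\sigma^2}t\,e^{4D\delta/\tau}P_I(\tilde r).$$

Since $\|\tilde r-r\|_\infty\le2\delta$, the bound follows on letting $t\to\infty$ and then $\delta\to0$. If $\inf I>0$, then (1) also shows that $P_I$ is continuous. ∎

### A.3 Proof of Theorem 3

In a tree of max nodes, $\mu_\tau(\ell)\propto e^{r_\ell/\tau}$. Number the leaves by decreasing mean. Put $y_i=2i-1$, $L=\sum_i1/y_i$ and $w(i)=1/(Ly_i)$. Since $\mu=\mu_\tau$ is nonincreasing,

$$\chi(\mu,w)=L\sum_i(2i-1)\mu(i)^2=L\sum_{i,j}\min\{\mu(i),\mu(j)\}^2\le L\sum_{i,j}\mu(i)\mu(j)=L.$$

Conversely, switch the leaves to 0 one at a time, starting with the last. The limiting laws are uniform on $\{1,\dots,j\}$ for $j=1,\dots,N$. Suppose $w$ achieves price $K$ for them, and put $x_i=1/(Kw(i))$. Then

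$$\sum_{i\le j}x_i\le j^2=\sum_{i\le j}y_i\qquad\text{for every }j.$$

The weights $y_i^{-2}$ decrease, so summation by parts gives $\sum_i(x_i-y_i)/y_i^2\le0$. By convexity of $1/x$,

$$K=\sum_i\frac1{x_i}\ge\sum_i\Big(\frac1{y_i}-\frac{x_i-y_i}{y_i^2}\Big)\ge L. \qquad∎$$

## B. Proofs for Trees

Except in B.4, all trees are single-agent. Let $V_0$ denote the unregularized optimal value, and put

$$\Phi_v(\beta)=\beta\big(V_{1/\beta}(v)-V_0(v)\big).$$

For a policy started at $v$ with leaf law $w$, let $\mathcal H(w)\in[0,B]$ be the expected sum of the entropies of its action distributions. Let $G(w)=V_0(v)-\mathbb E_wr\ge0$. Write $\mu^v_\tau$ for the Boltzmann leaf law from $v$. We omit $v$ at the root.

**Lemma 2.** *For every such $w$,*

$$\Phi_v(\beta)=\mathcal H(w)-\beta G(w)+\mathrm{KL}(w\,\|\,\mu^v_{1/\beta}). \tag{2}$$

*Consequently $0\le\Phi_v\le B$, and for $\beta\le\beta'$,*

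$$0\le \mathrm{KL}(\mu^v_{1/\beta'}\|\mu^v_{1/\beta})\le\Phi_v(\beta)-\Phi_v(\beta'). \tag{3}$$

*Proof:* At a max node, the log probability of a Boltzmann action equals the increment of $\beta V_{1/\beta}$. At a chance node that increment has mean zero. Summing along a path and averaging under $w$ gives (2).

It follows that $\Phi_v(\beta)=\max_w\{\mathcal H(w)-\beta G(w)\}\in[0,B]$. For (3), take $w=\mu^v_{1/\beta'}$ and subtract (2) at $\beta'$ from (2) at $\beta$. ∎

### B.1 Proof of Theorem 4

The lower bound follows from Theorem 3 with $N=k^D$. For the upper bound, Lemma 1 lets us take $I$ finite. The minimax theorem and Cauchy–Schwarz give

$$P_I=\max_\nu\min_w\mathbb E_{\tau\sim\nu}\,\chi(\mu_\tau,w)=\max_\nu\Big(\sum_\ell\sqrt{\mathbb E_{\tau\sim\nu}\,\mu_\tau(\ell)^2}\Big)^2 .$$

By continuity, it suffices to treat $\nu$ uniform on a list of inverse temperatures $\beta_1\le\dots\le\beta_{2^n}$. Repeats are allowed, so $n$ may be taken as large as needed. Put $f_i=\sqrt{\mu_{1/\beta_i}}$. The quantity to be bounded is $\|f\|_*^4$, for the norm

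$$\|f\|_*^2=\sum_\ell\Big(2^{-n}\sum_if_i(\ell)^4\Big)^{1/2}.$$

If $g$ takes a constant vector value $g_b$ on each of $2^j$ equal blocks $b$ of indices, then

$$\|g\|_*^2\le2^{-j/2}\sum_b\|g_b\|_2^2. \tag{4}$$

Let $f^{(j)}$ replace $f$, on each of the $2^j$ consecutive dyadic blocks, by its first value in that block. By (4), $\|f^{(j)}\|_*\le2^{j/4}$.

The nonzero block values of $f^{(j)}-f^{(j-1)}$ are increments of $f$ across disjoint index intervals. We have $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu'\|\mu)$, so by (3) their squared norms sum to at most $B$. Therefore

$$\|f^{(j)}-f^{(j-1)}\|_*\le2^{-j/4}\sqrt B.$$

Choose $J$ with $20B\le2^J<40B$. Since $f=f^{(n)}$,

$$\|f\|_*\le2^{J/4}+\frac{2^{-J/4}\sqrt B}{2^{1/4}-1}\le4.7\,B^{1/4}.$$

Taking fourth powers completes the proof. ∎

### B.2 Proof of Theorem 5: Upper Bound

By Lemma 1, fix finitely many inverse temperatures $\beta_1<\dots<\beta_n$. Write $\mu_i^v$ and $\Phi_{v,i}$ for the corresponding laws and potentials.

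For a *demand* $\theta\in[0,\infty)^n$, let $\mathcal C_v(\theta)$ be the least total mass of a nonnegative multiple $w$ of a rollout allocation from $v$ such that

$$1/\chi(\mu_i^v,w)\ge\theta_i\quad\text{for all }i.$$

The price is $\mathcal C_{\rm root}(1,\dots,1)$. At a leaf, $\mathcal C_\ell(\theta)=\max_i\theta_i$.

**Lemma 3.**

*(a) $\mathcal C_v$ is positively homogeneous and subadditive.*

*(b) At a chance node, $\mathcal C_v(\theta)\le\sum_cp_c\,\mathcal C_c(\theta)$.*

*(c) At a max node with Boltzmann action laws $\pi_i$, let $\rho_i$ be positive action laws with $\chi(\pi_i,\rho_i)\le\kappa$. Then*

$$\mathcal C_v(\theta)\le\kappa\sum_a\mathcal C_a\big((\theta_i\rho_i(a))_i\big).$$

*Proof:* (a) We have $1/\chi(\mu,w)=\min\{\sum_\ell w(\ell)h_\ell^2:\ \mu\cdot h=1\}$. This is homogeneous and superadditive in $w$.

(b) Normalize an optimal allocation below $c$ to a probability law $w_c$, so that $\chi(\mu_i^c,w_c)\le\mathcal C_c(\theta)/\theta_i$. The rollout allocation $w=\sum_cp_cw_c$ has $\chi(\mu_i^v,w)=\sum_cp_c\chi(\mu_i^c,w_c)$. Multiply it by $\sum_cp_c\,\mathcal C_c(\theta)$.

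(c) The sum $w$ of optimal allocations for the children satisfies

$$\chi(\mu_i^v,w)\le\sum_a\frac{\pi_i(a)^2}{\theta_i\rho_i(a)}\le\frac\kappa{\theta_i}.$$

Multiply it by $\kappa$. ∎

Fix $\eta>0$ and set $\kappa=\cosh^2(\eta/2)$. The next lemma constructs action laws whose movement can be charged to the potential.

**Lemma 4.** *For positive probability vectors $\pi_p,\dots,\pi_q$, there are positive probability vectors $\rho_p,\dots,\rho_q$ such that $\chi(\pi_i,\rho_i)\le\kappa$ and*

$$\sum_{i=p}^{q-1}\sum_a\rho_{i+1}(a)\ln\frac{\pi_i(a)}{\pi_{i+1}(a)}\le-\eta\sum_{i=p}^{q-1}d_i,\qquad d_i=\tfrac12\|\rho_i-\rho_{i+1}\|_1 .$$

*Proof:* Set $\rho_q=\pi_q$ and work backwards. Obtain $\rho_i(a)$ by clipping $\rho_{i+1}(a)$ to the interval $[c_i\pi_i(a),\,c_ie^\eta\pi_i(a)]$. The total mass varies continuously from 0 to $\infty$ with $c_i$, so $c_i>0$ can be chosen to make it 1.

Kantorovich's inequality states that $\mathbb EX\,\mathbb EX^{-1}\le\cosh^2(\eta/2)$ whenever $X\in[c,ce^\eta]$ with $c>0$. Applied to $X=\rho_i/\pi_i$ under $\pi_i$, it gives $\chi(\pi_i,\rho_i)\le\kappa$.

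Let $\xi=\ln(\rho_i/\pi_i)$. Where clipping lowered a coordinate, $\xi=\ln c_i+\eta$. Where it raised one, $\xi=\ln c_i$. Each kind of change has total size $d_i$, so

$$(\rho_{i+1}-\rho_i)\cdot\xi=\eta d_i.$$

Writing $K_i=\mathrm{KL}(\rho_i\|\pi_i)$, we obtain

$$\mathrm{KL}(\rho_{i+1}\|\pi_i)=\mathrm{KL}(\rho_{i+1}\|\rho_i)+\rho_{i+1}\cdot\xi\ge K_i+\eta d_i .$$

The $i$-th summand in the lemma equals $K_{i+1}-\mathrm{KL}(\rho_{i+1}\|\pi_i)$, which is at most $K_{i+1}-K_i-\eta d_i$. Sum over $i$, using $K_q=0\le K_p$. ∎

We now prove by induction on the subtree that, if it has depth at most $h$, then for every index interval $[p,q]$,

$$\mathcal C_v(\mathbf 1_{[p,q]})\le\kappa^h\Big(1+\frac{\Phi_{v,p}-\Phi_{v,q}}\eta\Big). \tag{5}$$

This is clear at leaves. At chance nodes it follows from Lemma 3(b) and $\Phi_v=\sum_cp_c\Phi_c$.

Let $v$ be a max node and $a$ a child. Write a demand supported on $[p,q]$ as $\theta=\int_0^\infty\mathbf 1_{\{\theta>x\}}dx$, and split each level set into maximal index intervals. Apply Lemma 3(a) and the induction hypothesis, counting intervals by their right endpoints:

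$$\frac{\mathcal C_a(\theta)}{\kappa^{h-1}}\le\theta_q+\sum_{i=p}^{q-1}(\theta_i-\theta_{i+1})_++\frac1\eta\sum_{i=p}^{q-1}\theta_{i+1}(\Phi_{a,i}-\Phi_{a,i+1}). \tag{6}$$

In the last sum we replaced $\min\{\theta_i,\theta_{i+1}\}$ by $\theta_{i+1}$, which is allowed because $\Phi_a$ is nonincreasing.

We have $\ln\pi_i(a)=\Phi_{a,i}-\Phi_{v,i}-\beta_i(V_0(v)-V_0(a))$ and $V_0(v)\ge V_0(a)$. Hence

$$\Phi_{a,i}-\Phi_{a,i+1}\le\Phi_{v,i}-\Phi_{v,i+1}+\ln\frac{\pi_i(a)}{\pi_{i+1}(a)}. \tag{7}$$

Take $\rho_i$ from Lemma 4, use (6) with $\theta_i=\rho_i(a)$, and sum over $a$. Lemma 3(c), (7) and Lemma 4 give

$$\frac{\mathcal C_v(\mathbf 1_{[p,q]})}{\kappa^h}\le1+\sum_id_i+\frac1\eta\Big(\Phi_{v,p}-\Phi_{v,q}-\eta\sum_id_i\Big).$$

The movement terms cancel, which proves (5).

Since $\kappa\le e^{\eta^2/4}$, we conclude that $P\le e^{D\eta^2/4}(1+B/\eta)$. Take $\eta=\sqrt{2/D}$. ∎

### B.3 Proof of Theorem 5: Lower Bound

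A *skeleton* is a single-agent tree whose leaves, called terminals, carry values $x_e(s)$ depending on a real parameter $s$. Let $\nu_s$ be its Boltzmann terminal law at temperature 1.

**Lemma 5.** *Suppose all $x_e$ are nonincreasing and lie in a common interval of length $d\ln k$, where $d$ is a positive integer. Over trees obtained by replacing the terminals with subtrees of depth $d$, the supremum of the rollout price is at least the rollout price of $\{\nu_s\}$.*

*Proof:* By Lemma 1, restrict to $s_1<\dots<s_n$. A common shift puts all values in $[0,d\ln k]$. For a terminal $e$, set $x_j=x_e(s_j)$, $x_0=d\ln k$ and $x_{n+1}=0$.

Replace $e$ by a chance node whose outcome $i\in\{0,\dots,n\}$ has probability $(x_i-x_{i+1})/(d\ln k)$, omitting null outcomes. Outcome $i$ leads to a complete $k$-ary max tree of depth $d$. One of its leaves has mean 0, and the others switch to 0 after time $i$. Then

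$$\beta_jV_{1/\beta_j}(e)\longrightarrow\sum_{i\ge j}(x_i-x_{i+1})=x_j .$$

So the induced terminal laws converge to $\nu_{s_j}$. A rollout allocation of the full tree induces one of the skeleton, and Lemma 1 completes the proof. ∎

**Construction.** For a large integer $T$, put

$$m=\lceil\sqrt T\ln k\rceil,\qquad \epsilon=\frac1{6\sqrt T}.$$

For $y\in[-m,m]$, let $q_y$ be the law on $a\in\{-m,\dots,m\}$ proportional to $\operatorname{sech}(a-y)$. Its normalizer lies between $\operatorname{sech}\frac12$ and $1+\pi$, so

$$\tfrac15e^{-|a-y|}\le q_y(a)\le3e^{-|a-y|}. \tag{8}$$

The score $\partial_y\ln q_y(a)$ is $\tanh(a-y)$ minus its mean. It has mean 0, variance at most 1, and absolute value at most 2. Define

$$z=2\big(y-a-\epsilon\ln q_y(a)\big),\qquad y^+=z\text{ clipped to }[-m,m].$$

For fixed $a$, the functions $z$, $y^+$ and $z-y^+$ are nondecreasing and Lipschitz in $y$. By (8),

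$$|z|\le3|y-a|+1. \tag{9}$$

The skeleton consists of *stages*. Each stage has a position $y=y(s)$, and the first has position $s\in[-m,m]$. A stage is a chain of max nodes, each carrying up to $k-1$ exits. The exits are labelled $0,1,-1,\dots,m,-m$ in that order. Reaching exit $a$ takes at most

$$\Big\lceil\frac{2|a|+1}{k-1}\Big\rceil\le\min\{2|a|+1,\ 2\sqrt T+4\} \tag{10}$$

decisions. Exit $a$ is a fair chance node with two children:

- A *stop terminal*, with value $-(z-y^++2a)/\epsilon$.
- A *continuation*, with position $y^+$. It is a new stage if fewer than $T$ stages and at most $C_0T$ decision nodes lie above it. Otherwise it is a terminal with value $-y^+/\epsilon$.

The absolute constant $C_0$ is chosen below.

By backward induction, a stage at position $y$ has value $-y/\epsilon$. Indeed, its exit $a$ has value

$$-\frac{z+2a}{2\epsilon}=-\frac y\epsilon+\ln q_y(a).$$

This also shows that the Boltzmann policy takes exit $a$ with probability $q_y(a)$.

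Every terminal value is nonincreasing in $s$ and, by (9), has absolute value at most $9m/\epsilon=O(T\ln k)$. Lemma 5 therefore applies with $d=O(T)$, and the resulting trees have depth $O(T)$.

**A stop terminal typically locates $s$.** Fix $s\in(-m,m)$. Consider the chain that starts at $y_0=s$, draws $a_h\sim q_{y_{h-1}}$, and forms $z_h$ and $y_h=y^+$ as above, for $h=1,\dots,T$.

By (8) and (9), $\Pr(|z_h|\ge x)\le Ce^{-x/3}$ for an absolute $C$. Since $|y_{h-1}|\le|z_{h-1}|$, (8) also gives $\mathbb E|a_h|=O(1)$ for $h\ge2$. By (10), the expected total number of decisions is $O(T)$.

The product

$$X_h=\prod_{i=1}^h\Big(1-\epsilon\,\partial_y\ln q_y(a_i)\big|_{y=y_{i-1}}\Big)$$

is a martingale of mean 1, with $\mathbb EX_h^2\le(1+\epsilon^2)^T\le e^{1/36}$. Chebyshev's inequality gives $\Pr(X_h<\frac12)\le4(e^{1/36}-1)<\frac18$.

Choose $C_0$ large, and let $T$ exceed a sufficiently large absolute constant. For each fixed $h\le T$, each of the following events then has probability at least $7/8$:

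1. The total number of decisions is at most $C_0T$.
2. $|z_i|<m$ for all $i\le T$.
3. $|y_h|\le C_0$.
4. $X_h\ge1/2$.

On their intersection, the stop terminal reached through $a_1,\dots,a_h$ exists in the skeleton. With these exits held fixed, $dy_h/ds=2^hX_h\ge2^{h-1}$.

Let $E_h$ be the set of stop terminals of $h$-th stages. For $e\in E_h$, let $y_e(s)$ be the position of its sibling, and put

$$J_e=\{s:\ |y_e(s)|\le C_0,\ y_e'(s)\ge2^{h-1}\}.$$

Since $y_e$ is nondecreasing, $J_e$ has Lebesgue measure $|J_e|\le4C_02^{-h}$. Reaching $E_h$ requires $h$ prescribed fair chance outcomes, so we have shown that

$$\sum_{e\in E_h}\nu_s(e)\mathbf 1\{s\in J_e\}\ge2^{-h-1}\qquad\text{for all }s\in(-m,m). \tag{11}$$

**Every stage contributes.** For the same reason, every rollout allocation has $w(E_h)\le2^{-h}$. This is the step that fails with resets. By Cauchy–Schwarz and (11),

$$\int_{-m}^m\sum_{e\in E_h}\frac{\nu_s(e)^2}{w(e)}\,ds\ \ge\ \frac{\big(\sum_{e\in E_h}\int_{J_e}\nu_s(e)\,ds\big)^2}{\sum_{e\in E_h}w(e)|J_e|}\ \ge\ \frac{m^24^{-h}}{4C_04^{-h}}=\frac{m^2}{4C_0}.$$

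Sum over $h\le T$ and divide by $2m$:

$$\sup_s\chi(\nu_s,w)\ge\frac{Tm}{8C_0}\ge\frac{T^{3/2}\ln k}{8C_0}.$$

For large $D$, take $T$ to be a small constant multiple of $D$ and apply Lemma 5. For bounded $D$, Theorem 3 gives the claim after decreasing $c$. ∎

### B.4 Proof of Theorem 6

The uniform policy satisfies $\mu_\tau\le k^Du$, which gives the upper bound.

For the lower bound, use switching leaves and the limiting weights $Z=\lim e^{\beta_jV_{1/\beta_j}}$. Weights add at max nodes, and their reciprocals add at min nodes. Both operations are continuous on $[0,\infty]$.

**Lemma 6.** *Let $A$ be a positive integer, and let $b(1),\dots,b(n)\in\{1/A,1,A\}$ consist of at most $A$ constant runs. Some alternating game tree of depth $O(1+\log_kA)$, with either player moving first, has weight in $[b(j),2b(j)]$ at each time $j$.*

*Proof:* First allow any number of children. A block of weight $1/A$, $1$ or $A$ is, respectively, a min node over $A$ leaves, a single leaf, or a max node over $A$ leaves.

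For each run, form a min node whose children are $A^2$ leaves and a block of the required weight. The $A^2$ leaves switch to $\infty$ just before the run. The leaves of the block switch to 0 just after it. This node has weight at most $A^{-2}$ before the run, the required weight during it, and 0 afterwards.

A max node over all runs has weight in $[b(j),b(j)+1/A]$. Finally, replace each wide node by a balanced $k$-ary tree of nodes of the same type, and insert single-child nodes to make the moves alternate. ∎

**Construction.** Put $\delta_h=2^{-\sqrt h}$. Let $g_0$ be a sufficiently large absolute integer, in particular one with

$$\prod_{h>g_0}(1+4\delta_h)\le2. \tag{12}$$

Since $P\ge1$, we may assume $D>g_0$.

Start with the complete alternating $k$-ary tree whose root has height $D$. End the play at a node of height $g$ if $g=g_0$, or if the player who just moved has chosen action 1 on each of their last $\lceil\sqrt g\,\rceil$ moves. Call these end nodes terminals.

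A uniformly random play ends above height $g_0$ with probability at most $\sum_{g>g_0}\delta_g\le\frac12$. So there are $n\ge\frac12k^{D-g_0}$ terminals of height $g_0$. List them from left to right as $e_1,\dots,e_n$.

For a terminal $e$ of height $g$, put $A_g=k^{4\lceil\sqrt g\,\rceil}$. Let $v$ be the last common ancestor of $e$ and $e_j$, and define

$$b_e(j)=\begin{cases}1,&\text{if }e=e_j\text{ or }v\text{ has height above }2g,\\ 1/A_g,&\text{otherwise, if }v\text{ is a max node},\\ A_g,&\text{otherwise, if }v\text{ is a min node}.\end{cases}$$

As $j$ increases, $v$ moves down the path to $e$ and then back up. Hence $b_e$ has at most $2g+3\le A_g$ runs. Replace $e$ by the tree from Lemma 6. Its depth is $O(\sqrt g)$, which is at most $g$ when $g_0$ is large. The total depth is thus at most $D$.

**At time $j$, the policy concentrates on $e_j$.** Let $v$ be a max node of height $h$ on the path to $e_j$. Suppose Max leaves the path at $v$ and Min thereafter always chooses action 1. The play reaches a terminal within $2\lceil\sqrt h\,\rceil$ moves, at a height $g\ge h/2$. At most $k^{\lceil\sqrt h\,\rceil}$ terminals can be reached in this way, and each has weight at most $2/A_g$.

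A min node weighs no more than any of its children. The total weight of the children of $v$ off the path is therefore at most

$$2k^{\lceil\sqrt h\,\rceil-4\sqrt{h/2}}\le\delta_h .$$

At a min node on the path, the same argument with the players exchanged bounds the sum of the reciprocal weights off the path by $\delta_h$.

Now ascend from $e_j$, whose weight is in $[1,2]$. While the current weight is in $[\frac12,4]$, the step to height $h$ changes it by a factor of at most $1+4\delta_h$. At that step the Boltzmann policy follows the path with probability at least $1/(1+4\delta_h)$. By (12) and induction, the weight stays in $[\frac12,4]$, and $e_j$ is reached with probability at least $\frac12$.

Every allocation gives mass at most $1/n$ to some $e_j$. The limiting price is therefore at least $n/4\ge k^{D-g_0}/8$. By Lemma 1, the theorem holds with $C=g_0+4$. ∎

### B.5 Proof of Theorem 7

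**Upper bound.** Applying Lemma 3 recursively with $\rho_i=\pi_i$ and $\kappa=1$ gives

$$P_I\le\sum_\ell\sup_{\tau\in I}\mu_\tau(\ell)\le1+\frac12\int\|\partial_\beta\mu_{1/\beta}\|_1\,d\beta\le1+\frac12\int\sqrt{F(\beta)}\,d\beta .$$

Here $F$ is the Fisher information of $\beta\mapsto\mu_{1/\beta}$, and the integrals run over $1/\beta\in I$.

Differentiate (2) with $w$ fixed, and evaluate at $w=\mu_{1/\beta}$. This gives $\Phi'=-G(\mu_{1/\beta})$ and $\Phi''=F$. Thus $\mathcal H(\mu_{1/\beta})=\Phi-\beta\Phi'$ has derivative $-\beta F$, and so $\int\beta F\,d\beta\le B$. Since $\int d\beta/\beta=\Lambda$, Cauchy–Schwarz gives $\int\sqrt F\,d\beta\le\sqrt{B\Lambda}$. Theorems 3 and 4 supply the remaining bound $O(B)$.

**Lower bound.** The price is at least 1 and increases with $I$, so it suffices to treat $1\le\Lambda\le B/64$. Put $n=\lfloor B/(4\Lambda)\rfloor\ge16$. Take a deterministic tree with means $r_i=-i^{1/n}$ for $i\le N=e^B$. By rescaling means and temperatures together, assume $I=\{e^s/n:\ 2\le s\le2+\Lambda\}$.

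The function $f(x)=\exp(-x^{1/n}/\tau)$ on $(0,\infty)$ has integral $n!\,\tau^n\ge e^n$. Under the density proportional to $f$, the variable $x^{1/n}/\tau$ is Gamma distributed with mean and variance $n$. Hence the interval

$$J_\tau=\{x:\ |x^{1/n}/\tau-n|\le2\sqrt n\}$$

has probability at least $3/4$. It lies below $e^{n(3+\Lambda)}\le N$. Since $f$ is decreasing and at most 1, comparing sums with integrals gives $\mu_\tau(J_\tau)\ge\frac34-e^{-n}\ge\frac12$.

Values of $s$ spaced $5/\sqrt n$ apart give disjoint intervals $J_\tau$, and there are at least $\Lambda\sqrt n/5$ such values. Any allocation gives one of these intervals mass at most $5/(\Lambda\sqrt n)$. Therefore

$$P_I\ge\frac{\Lambda\sqrt n}{20}\ge\frac{\sqrt{B\Lambda}}{60}. \qquad∎$$
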